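\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathbb B}
\newcommand{\Tau}{\mathrm T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gph}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Strong Convergence and Optimal Complexity of a Conceptual Algorithm for Three Operator Monotone Inclusions without Uniform Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

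\begin{abstract}\noindent
Bello-Cruz and Hazaimah proved that a projection variant of forward-backward-half-forward splitting converges strongly to the zero of $A_1+A_2+B$ nearest to the starting point, when $A_1$ is cocoercive and $A_2$ is monotone and uniformly continuous. We give an algorithm that uses the same evaluations and improves this theorem in three ways. (i) Uniform continuity is removed: $A_2$ may be any single-valued maximal monotone operator on the space. (ii) The convergence in norm has an explicit rate, for every local modulus of continuity of $A_2$ and every error bound. The algorithm knows neither and loses no logarithmic factor. (iii) The evaluations of $A_1$ and of $A_2$ are counted separately, and for each count we prove a lower bound for all randomized methods. Under mild conditions on the moduli, the upper and lower bounds match up to absolute constants. For a $\nu$-H\"older operator and an error bound of order $\theta\ge\nu$, the optimal distance to the nearest solution after $n$ evaluations is of order $n^{-(1+\nu)/(2+4\theta-2\nu)}$.
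\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. We study the inclusion problem
\begin{equation}\label{P}
\text{find } x\in\HH \text{ such that } 0\in Mx,\qquad M:=A_1+A_2+B,
\end{equation}
where $A_1:\HH\to\HH$ is $\beta$-cocoercive, and $A_2:\HH\to\HH$ and $B:\HH\rightrightarrows\HH$ are maximal monotone. The solution set $Z:=\zer M$ is assumed to be nonempty. When $B$ is the normal cone $\mathcal N_C$ of a closed convex set, \eqref{P} is a variational inequality. Given $x^0\in\HH$, our aim is to approximate in norm the \emph{best approximation solution}
\[
\bar x:=\Pi_Z(x^0),
\]
using values of $A_1$ and $A_2$ and resolvents of $B$.

A classical way to reach $\bar x$ is the cutting plane scheme of Haugazeau \cite{Hau}; see also \cite{BC01,SS}. At the iterate $x^k$ one finds a halfspace $\Tau_k\supseteq Z$ that excludes $x^k$, and sets
\begin{equation}\label{hau}
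x^{k+1}:=\Pi_{\Tau_k\cap\Gamma_k}(x^0),\qquad
\Gamma_k:=\{q\in\HH\mid\la x^0-x^k,q-x^k\ra\le0\}.
\end{equation}
The guaranteed progress of this step is the square of the depth $\dist(x^k,\Tau_k)$ of the cut. It can therefore pay to spend many splitting steps on one deep cut, and our algorithm is built on this observation.

\subsection{Splitting Iterations and Known Rates}

The forward-backward-half-forward (FBHF) iteration of Brice\~no-Arias and Davis \cite{BD} maps $z$ to $z^+$ by
\begin{equation}\label{fbhf}
y:=J_{\alpha B}(z-\alpha A_1z-\alpha A_2z),\qquad z^+:=y-\alpha(A_2y-A_2z).
\end{equation}
For $A_1=0$ it is Tseng's method \cite{Tseng}. With a linesearch it converges weakly under a uniform continuity assumption on $A_2$. Assumptions of this kind remain in recent work. For instance, the linesearch method in \cite{ABGR} converges weakly if its stepsizes are bounded away from zero or the forward operator is uniformly continuous on weakly compact sets.

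Bello-Cruz and Hazaimah \cite{BH} build $\Tau_k$ from a single backtracked step of type \eqref{fbhf}. Their main theorem, on their Method~2, states that \eqref{hau} then converges strongly to $\bar x$ if $A_2$ is uniformly continuous and the first stepsize is small relative to $\beta$. It gives no rate. Strong convergence for discontinuous monotone operators goes back to the iterative regularization of Bruck \cite{Bruck}, which relies on boundedness conditions.

Rates of convergence to a selected solution are known in more regular settings. Pang \cite{Pang} proved the rate $O(k^{-1/2})$ for Haugazeau's scheme on convex inequalities satisfying a linear metric inequality. Barros, Guigues, Behling and Santos \cite{BGBS} obtained rates in norm for Halpern iterations under a local decrease property and a H\"older error bound. For hierarchical variational inequalities, Samadi and Yousefian \cite{SY} and Dvurechensky, Marschner, Shtern and Staudigl \cite{DMSS} analyze regularized extragradient methods for Lipschitz operators, with two-sided estimates under weak sharpness. We know of no earlier work that determines the complexity of approximating $\bar x$ for a general modulus of continuity, or separately for the two forward operators.

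We propose a conceptual algorithm with two variants. Method~A keeps the projection \eqref{hau}, and Method~B also retains a few old halfspaces. We prove the following.

\begin{description}
\item[(i)] Method~B converges strongly to $\bar x$ for every problem \eqref{P}. Method~A does so if $A_2$ is bounded on bounded sets, which is weaker than uniform continuity (Theorem~\ref{T1}).

\item[(ii)] Every problem \eqref{P} has a local modulus $\omega$ for $A_2$ and a growth function $\psi$ for the residual (Definition~\ref{mod}). Theorem~\ref{T2} bounds the work of both methods in terms of these functions, which the methods do not use.

\item[(iii)] Theorem~\ref{T3} gives lower bounds on the number of evaluations of each forward operator. Under the conditions of Corollary~\ref{C1}, they match the upper bounds.
\end{description}
For example, suppose that $A_2$ is $\frac12$-H\"older and a linear error bound holds. In the worst case, accuracy $\eps$ requires order $\eps^{-2}$ evaluations of $A_1$ and order $\eps^{-10/3}$ evaluations of $A_2$. One run with a suitable block length attains both counts.

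Several ingredients are borrowed. The additive tolerance in our linesearch follows Nesterov's universal methods \cite{Nes}; see \cite{Sto} for variational inequalities. Freezing one operator over a block of steps, with damping and averaging, follows Lan's sliding technique \cite{Lan}. Retaining halfspaces to force a Cauchy sequence is the idea of the shrinking projection method \cite{TTK}. The lower bound is a resisting oracle argument in the tradition of Nemirovski and Yudin \cite{NY}.

Section~\ref{S2} collects the background, Section~\ref{S3} states the algorithm, and Section~\ref{S4} proves the results. Section~\ref{S5} discusses their limits.

\section{Preliminaries}\label{S2}

We write $\BB[x;r]$ for a closed ball, $\Pi_C$ for the projection onto a closed convex set $C$, $\gr T$ for the graph of $T$, and $J_T:=(I+T)^{-1}$. Cocoercivity means that $\la A_1x-A_1y,x-y\ra\ge\beta\|A_1x-A_1y\|^2$ for all $x,y$. It implies that $I-\gamma A_1$ is nonexpansive for $0<\gamma\le2\beta$.

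\begin{proposition}[Chapters 20, 21, 23 and 25 of \cite{BC}]\label{facts}
Let $T:\HH\rightrightarrows\HH$ be maximal monotone.
\begin{enumerate}
\item[(i)] The sets $\zer T$ and $\overline{\dom T}$ are closed and convex. If $(q_n,v_n)\in\gr T$, $q_n\rightharpoonup q$ and $v_n\to v$, then $(q,v)\in\gr T$.
\item[(ii)] If $\dom T=\HH$, then $T$ is bounded on a neighborhood of each point, and its sum with any maximal monotone operator is maximal monotone.
\item[(iii)] For $\tau>0$, $J_{\tau T}:\HH\to\HH$ is nonexpansive. The curve $\tau\mapsto J_{\tau T}x$ is continuous and tends to $\Pi_{\overline{\dom T}}(x)$ as $\tau\downarrow0$. If $\zer T\ne\varnothing$, it tends to $\Pi_{\zer T}(x)$ as $\tau\to\infty$.
\end{enumerate}
Moreover, every continuous monotone map $\HH\to\HH$ is maximal monotone.
\end{proposition}

In particular, $M$ is maximal monotone. Put
\[
d:=\|\bar x-x^0\|,\qquad g(x):=d-\|x-x^0\|.
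\]
The triangle inequality gives $g(x)\le\dist(x,Z)$.

\begin{definition}\label{mod}
A \emph{modulus} of $A_2$ on a set $U$ is a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $\|A_2x-A_2y\|\le\omega(\|x-y\|)$ for $x,y\in U$. We allow $\omega(0)>0$.

A \emph{growth function} is a nondecreasing $\psi:(0,\infty)\to(0,\infty)$ such that $\|v\|\ge\psi(s)$ whenever $(q,v)\in\gr M$ and $g(q)\ge s$.
\end{definition}

Concavity and monotonicity of $\omega$ give
\begin{equation}\label{conc}
\omega(u)\le\frac{\omega(\sigma)}{\sigma}\max\{u,\sigma\}\qquad(u\ge0,\ \sigma>0).
\end{equation}
A positive nondecreasing $\psi$ is a growth function if the \emph{error bound}
\begin{equation}\label{EB}
\|v\|\ge\psi(\dist(q,Z))\qquad\text{for all }(q,v)\in\gr M\text{ with }q\notin Z
\end{equation}
holds. The existence of $\omega$ and $\psi$, however, needs no assumption.

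\begin{lemma}\label{exist}
Every problem \eqref{P} has a growth function, and $A_2$ has a modulus on a neighborhood of $\bar x$. If \eqref{EB} holds only for $q$ near $\bar x$, then $\min\{\psi,c\}$ is a growth function for some $c>0$.
\end{lemma}

\begin{proof}
By Proposition~\ref{facts}(ii), a constant is a modulus near $\bar x$.

Let $(q_n,v_n)\in\gr M$ with $g(q_n)\ge0$ and $v_n\to0$. The sequence $(q_n)$ is bounded, and its weak cluster points lie in $Z\cap\BB[x^0;d]=\{\bar x\}$. Thus $q_n\rightharpoonup\bar x$. Since $\|q_n-x^0\|\le\|\bar x-x^0\|$, the convergence is strong. Hence, for each neighborhood $U$ of $\bar x$,
\[
\inf\{\|v\|\mid(q,v)\in\gr M,\ g(q)\ge0,\ q\notin U\}>0.
\]
This proves the last claim. Taking $U=\{g<s\}$ shows that $\min\{1,\inf\{\|v\|\mid(q,v)\in\gr M,\ g(q)\ge s\}\}$ is positive for $s>0$, so it defines a growth function.
\end{proof}

\section{The Conceptual Deep Cut Algorithm}\label{S3}

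The parameters are $\gamma\in(0,2\beta]$, an arbitrary length $R_0>0$, and an integer $p\ge1$. The operator $A_1$ is evaluated once per block of $p$ steps. Set
\[
Q:=I-\gamma A_1,\qquad R:=\max\{R_0,d\}.
\]
The number $R$ appears only in the analysis. If no cocoercivity constant is known, replace $(A_1,A_2)$ by $(0,A_1+A_2)$; then every $\gamma>0$ is admissible.

The first procedure looks for a cut at a center $x$, given a radius $s>0$ and a budget of $m$ blocks. It shares the stepsize $\alpha\le\gamma/p$ and the threshold $\underline\alpha$ with the main algorithm.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Search$(x,s,m)$.} Set $z_0:=w_0:=x$ and $\sigma:=s/\sqrt{mp}$. For $j=0,\dots,mp-1$, put $\xi_j:=w_{p\lfloor j/p\rfloor}$ and do the following.

\smallskip
\textbf{(a) Backtracking.} Compute the trial point
\begin{equation}\label{trial}
y:=J_{\frac{\alpha\gamma}{\alpha+\gamma}B}\left(\frac{\gamma(z_j-\alpha A_2z_j)+\alpha Q\xi_j}{\alpha+\gamma}\right).
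\end{equation}
Accept it, setting $y_j:=y$ and $\alpha_j:=\alpha$, if
\begin{equation}\label{test}
2\alpha\|A_2y-A_2z_j\|\le\max\{\|y-z_j\|,\sigma\}.
\end{equation}
Otherwise halve $\alpha$. If now $\alpha<\underline\alpha$, return \emph{failure}; if not, repeat (a).

\smallskip
\textbf{(b) Forward step.} Set
\[
z_{j+1}:=y_j-\alpha_j(A_2y_j-A_2z_j),\qquad w_{j+1}:=w_j+\frac{\alpha_j}{\gamma}(y_j-\xi_j).
\]

\textbf{(c) Exit test.} If $\|z_{j+1}-x\|\ge s$, return \emph{success} and the set
\[
\Tau:=\{q\in\HH\mid\|z_{j+1}-q\|^2+\|w_{j+1}-q\|^2\le2\|x-q\|^2+s^2/4\}.
\]
If all $mp$ steps are completed without success, return \emph{failure}.
\end{minipage}}\end{center}

The main algorithm works in sweeps $t=0,1,\dots$. A sweep passes through levels $i=0,1,\dots$ of decreasing radius, and gives each search a budget proportional to its radius.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
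\textbf{Conceptual Algorithm.}

\smallskip
\textbf{Step 0 (Initialization).} Take $x^0\in\HH$ and set $k:=t:=0$.

\smallskip
\textbf{Step 1 (New sweep).} Set $k_t:=k$, $D_t:=\max\{R_0,\|x^k-x^0\|\}$, $i:=0$, $\chi:=0$, $\alpha:=\gamma/p$ and $\underline\alpha:=4^{-t}\gamma/p$.

\smallskip
\textbf{Step 2 (Search and projection).} Run Search$(x^k,2^{-i}D_t,2^{t-i})$ and add $2^{t-i}$ to $\chi$. On success, call the returned set $\Tau_k$ and put
\[
x^{k+1}:=\Pi_{\Tau_k\cap\Gamma_k\cap\Omega_t}(x^0).
\]
On failure, put $x^{k+1}:=x^k$, increase $i$ by one, and reset $\alpha:=\gamma/p$.

\smallskip
\textbf{Step 3 (Loop).} Increase $k$ by one. If $i\le t$ and $\chi<2^{t+12}$, go to Step~2. Otherwise increase $t$ by one and go to Step~1.
\end{minipage}}\end{center}

Here $\Gamma_k$ is as in \eqref{hau}. The two variants are
\[
\textbf{Method A:}\quad\Omega_t:=\HH,\qquad\qquad
\textbf{Method B:}\quad\Omega_t:=\Gamma_{k_0}\cap\dots\cap\Gamma_{k_t}.
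\]
We will see that $\Tau_k$ is a halfspace. Thus the projection in Method~A has a closed form, and the one in Method~B reduces to a quadratic program in at most $t+3$ variables. Neither requires an operator evaluation.

\section{Convergence Analysis}\label{S4}

We first bound the cost of a sweep and describe the possible outcomes of a search. Throughout, $\psi$ is a growth function.

\begin{proposition}\label{cost}
There is an absolute constant $C$ such that sweeps $0,\dots,t$ together use at most $C2^t$ evaluations of $A_1$, and at most $Cp2^t$ evaluations of $A_2$ and of resolvents of $B$.
\end{proposition}

\begin{proof}
The budgets in sweep $t$ sum to less than $2^{t+12}+2^t$. A search with budget $m$ evaluates $A_1$ at most $m$ times. Apart from rejected trials, it uses at most $2mp$ values of $A_2$ and $mp$ resolvents. Each of the at most $t+1$ levels has at most $2t+1$ rejected trials. Summing over the sweeps proves the claim.
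\end{proof}

\begin{lemma}\label{basic}
If Search$(x,s,m)$ has completed $n$ steps, then for all $(q,v)\in\gr M$,
\begin{equation}\label{main}
\|z_n-q\|^2+\|w_n-q\|^2+2\sum_{j<n}\alpha_j\la v,y_j-q\ra\le2\|x-q\|^2+\frac{s^2}{4}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{trial} and the definition of $z_{j+1}$,
\[
\frac{z_j-z_{j+1}}{\alpha_j}-\frac{y_j-Q\xi_j}{\gamma}\in(A_2+B)y_j.
\]
Also $v-(q-Qq)/\gamma\in(A_2+B)q$. Since $A_2+B$ is monotone and $Q$ is nonexpansive,
\begin{align*}
\Big\la\frac{z_j-z_{j+1}}{\alpha_j}-v,\,y_j-q\Big\ra
&\ge\frac1\gamma\la(y_j-q)-(Q\xi_j-Qq),\,y_j-q\ra\\
&\ge\frac1{2\gamma}\big(\|y_j-q\|^2-\|\xi_j-q\|^2\big).
\end{align*}
We have the identity
\[
2\la z_j-z_{j+1},y_j-q\ra=\|z_j-q\|^2-\|z_{j+1}-q\|^2+\|z_{j+1}-y_j\|^2-\|z_j-y_j\|^2,
\]
and \eqref{test} gives $\|z_{j+1}-y_j\|^2-\|z_j-y_j\|^2\le\sigma^2/4$. Writing $E_j:=\frac{\alpha_j}{\gamma}(\|y_j-q\|^2-\|\xi_j-q\|^2)$, we obtain
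\begin{equation}\label{onestep}
\|z_{j+1}-q\|^2+E_j+2\alpha_j\la v,y_j-q\ra\le\|z_j-q\|^2+\sigma^2/4.
\end{equation}
Let $l$ be a multiple of $p$ and $l<l'\le\min\{l+p,n\}$. As $\alpha_j\le\gamma/p$,
\[
w_{l'}=\Big(1-\sum_{l\le j<l'}\frac{\alpha_j}{\gamma}\Big)w_l+\sum_{l\le j<l'}\frac{\alpha_j}{\gamma}y_j
\]
is a convex combination. Hence $\|w_{l'}-q\|^2-\|w_l-q\|^2\le\sum_{l\le j<l'}E_j$. Adding over the blocks gives $\|w_n-q\|^2-\|x-q\|^2\le\sum_{j<n}E_j$. Now sum \eqref{onestep} and use $n\sigma^2\le s^2$.
\end{proof}

\begin{lemma}\label{success}
If Search$(x,s,m)$ succeeds, then $\Tau$ is a closed halfspace, $Z\subseteq\Tau$, and $\dist(x,\Tau)\ge s/4$.
\end{lemma}

\begin{proof}
Let $n$ be the number of completed steps. The inclusion is \eqref{main} with $v=0$. Put $a:=\|z_n-x\|\ge s$ and $b:=\|w_n-x\|$. Expanding the squares gives
\[
\Tau=\{q\mid2\la z_n+w_n-2x,\,q-x\ra\ge a^2+b^2-s^2/4\}.
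\]
Since $a^2-sa/2\ge s^2/2$ and $b^2-sb/2\ge-s^2/16$, every $q\in\Tau$ satisfies
\[
2(a+b)\|q-x\|\ge a^2+b^2-s^2/4\ge s(a+b)/2.
\]
This gives the distance bound. The set $\Tau$ is neither empty nor $\HH$, so it is a halfspace.
\end{proof}

\begin{lemma}\label{failure}
Suppose that $g(x)\ge5s$ and that Search$(x,s,m)$ completes all $mp$ steps without success. Then $\sum_{j<mp}\alpha_j<17s/\psi(s)$.
\end{lemma}

\begin{proof}
All the points $z_j$ lie in $\BB[x;s]$. By \eqref{test} and $\sigma\le s$,
\[
2\|y_j-z_{j+1}\|\le\max\{\|y_j-z_j\|,\sigma\}\le\|y_j-z_{j+1}\|+2s.
\]
Hence $\|y_j-x\|\le3s$. In particular $\dist(x,\dom M)\le3s$, whereas $\dist(x,Z)\ge5s$. By Proposition~\ref{facts}(iii) there is $\tau>0$ such that $q:=J_{\tau M}x$ satisfies $\|q-x\|=4s$.

Put $v:=(x-q)/\tau\in Mq$. Then $g(q)\ge s$, so $\|v\|\ge\psi(s)$. Moreover,
\[
\la v,y_j-q\ra=4s\|v\|+\la v,y_j-x\ra\ge s\|v\|.
\]
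Now \eqref{main} yields $2s\psi(s)\sum_j\alpha_j\le32s^2+s^2/4$.
\end{proof}

\begin{lemma}\label{loc}
If $\|x-\bar x\|\le r$ and $s\le r$, then all points $z_j,\xi_j$ of Search$(x,s,m)$ lie in $\BB[\bar x;3r/2]$. Every trial point, accepted or not, satisfies
\[
\|y-\bar x\|\le3r/2+\alpha\|A_2z_j-A_2\bar x\|.
\]
\end{lemma}

\begin{proof}
The first claim is \eqref{main} with $(q,v)=(\bar x,0)$. The right side of \eqref{trial} equals $\bar x$ when $z_j$ and $\xi_j$ are replaced by $\bar x$. The second claim therefore follows from the nonexpansiveness of $Q$ and of the resolvent.
\end{proof}

The next lemma is the usual analysis of Haugazeau's scheme. Write $\rho_k:=\|x^k-x^0\|$.

\begin{lemma}\label{outer}
Both methods are well defined, and $Z\subseteq\Gamma_k$ for all $k$. Moreover:
\begin{enumerate}
\item[(i)] $\rho_k\le\rho_{k+1}\le d$ and $\|x^k-\bar x\|^2\le d^2-\rho_k^2\le2d\,g(x^k)$;
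\item[(ii)] if the search at $x^k$ succeeds with radius $s$, then $\rho_{k+1}^2\ge\rho_k^2+s^2/16$;
\item[(iii)] in Method~B, $(x^k)$ is a Cauchy sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Gamma_0=\HH$. Suppose that $Z\subseteq\Gamma_l$ for $l\le k$. After a failure, $\Gamma_{k+1}=\Gamma_k$. After a success, $x^{k+1}$ is the projection of $x^0$ onto a closed convex set that contains $Z$, by Lemma~\ref{success}. The projection inequality gives $Z\subseteq\Gamma_{k+1}$.

By the definition of $\Gamma_k$,
\begin{equation}\label{pyth}
\|q-x^k\|^2\le\|q-x^0\|^2-\rho_k^2\qquad(q\in\Gamma_k).
\end{equation}
The choices $q=\bar x$ and $q=x^{k+1}$, together with Lemma~\ref{success}, prove (i) and (ii). In Method~B we have $x^k\in\Gamma_{k_t}$ for all $k\ge k_t$. So \eqref{pyth} gives $\|x^k-x^{k_t}\|^2\le\rho_k^2-\rho_{k_t}^2$, and (iii) follows because $(\rho_k)$ converges.
\end{proof}

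In particular $R_0\le D_t\le R$, and Lemma~\ref{loc} applies to every search with $r=R$.

\subsection{Strong Convergence of Methods A and B}

\begin{theorem}\label{T1}
For every problem \eqref{P}, the sequence generated by Method~B converges strongly to $\bar x=\Pi_Z(x^0)$. The same holds for Method~A if $A_2$ is bounded on bounded sets.
\end{theorem}

\begin{proof}
We first find $s_0\in(0,R_0]$ and $\hat\alpha,L>0$ with the following property. For all large $k$, in a search with center $x^k$ and radius at most $s_0$,
\begin{equation}\label{bdd}
\|A_2y-A_2z_j\|\le L\quad\text{for every trial with }\alpha\le\hat\alpha.
\end{equation}
If $A_2$ is bounded on bounded sets, this follows from Lemma~\ref{loc}.

For Method~B in general, let $\hat x:=\lim x^k$, which exists by Lemma~\ref{outer}(iii), and let $\hat y:=\Pi_{\overline{\dom B}}(\hat x)$. Choose $s_0$ so that $A_2$ is bounded on $\BB[\hat x;4s_0]\cup\BB[\hat y;4s_0]$. Step $j$ of a search is executed only if $z_j$ is within the search radius of $x^k$. Hence $z_j\in\BB[\hat x;2s_0]$ for large $k$. The vectors $z_j$, $A_2z_j$ and $Q\xi_j$ are then uniformly bounded, the last by Lemma~\ref{loc}. So the argument of the resolvent in \eqref{trial} is within $c\alpha$ of $z_j$, with $c$ independent of $k$ and $j$. Consequently
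\[
\|y-\hat y\|\le2s_0+c\alpha+\big\|J_{\frac{\alpha\gamma}{\alpha+\gamma}B}\,\hat x-\hat y\big\|.
\]
By Proposition~\ref{facts}(iii), this is at most $4s_0$ for all small $\alpha$. This proves \eqref{bdd}.

Suppose now that the nonincreasing sequence $g(x^k)$ has a positive limit. Decrease $s_0$ so that $g(x^k)\ge5s_0$ for all $k$. By Lemma~\ref{outer}(i)--(ii), only finitely many searches of radius greater than $s_0/2$ succeed. Each failure halves the radius, and the failures in sweep $t$ add less than $2^{t+1}$ to $\chi$. Therefore every late sweep contains a failed search that starts with $\alpha=\gamma/p$ and has radius $s\in(s_0/2,s_0]$. Its budget $m=2^ts/D_t$ lies between $2^ts_0/(2R)$ and $2^t$, so its tolerance $\sigma$ is of exact order $2^{-t/2}$.

By \eqref{bdd}, each trial of this search with $\alpha\le\min\{\hat\alpha,\sigma/(2L)\}$ is accepted. For large $t$ the stepsize thus stays at least $\sigma/(4L)>\underline\alpha$, and all $mp$ steps are completed. Lemma~\ref{failure} gives
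\[
\frac{s\sqrt{mp}}{4L}\le\sum_{j<mp}\alpha_j<\frac{17s}{\psi(s_0/2)},
\]
which is false for large $t$. Hence $g(x^k)\to0$, and Lemma~\ref{outer}(i) gives $x^k\to\bar x$.
\end{proof}

\begin{remark}
A uniformly continuous map on $\HH$ is bounded on bounded sets, so both methods cover the setting of \cite{BH}. Method~B also covers operators such as $A_2x=(x_l^{2l+1})_{l\ge0}$ on $\ell^2$, which is monotone and continuous but unbounded on $\BB[0;2]$.
\end{remark}

\subsection{Rate of Convergence of Methods A and B}

Let $\omega$ be a modulus of $A_2$ on a neighborhood of $\bar x$. For $s>0$, define $N_1(s)$ and $N_2(s)>0$ by
\begin{equation}\label{N}
N_1(s):=\frac{s}{\gamma\psi(s)},\qquad
\omega\bigg(\frac{s}{\sqrt{N_2(s)}}\bigg)=\sqrt{N_2(s)}\,\psi(s).
\end{equation}
The second equation has a unique solution, because $m\mapsto\omega(s/\sqrt m)/\sqrt m$ decreases strictly and continuously from $\infty$ to $0$. For $0<s\le R$, put
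\[
N(s):=\sup_{s\le u\le R}\Big(1+N_1(u)+\frac{N_2(u)}{p}\Big)<\infty.
\]
The next lemma shows that a fixed multiple of $N(s)$ blocks suffices to find a cut of depth $s/4$.

\begin{lemma}\label{reliable}
Let $\omega$ be a modulus on $\BB[\bar x;3r]$. Suppose that $2^tR_0\ge\gamma\psi(R)$ and that all centers in sweep $t$ lie in $\BB[\bar x;r]$. If a search of this sweep with center $x$, radius $u\le r$ and budget $m\ge2^{13}N(u)$ fails, then $g(x)<5u$.
\end{lemma}

\begin{proof}
All searches at this level have the same tolerance $\sigma=u/\sqrt{mp}\le r$. Consider a trial with $\alpha\le\sigma/(2\omega(\sigma))$. Lemma~\ref{loc} and \eqref{conc} give $\|y-\bar x\|\le3r/2+3r/4<3r$. So $\omega$ applies to the pair $y,z_j$, and \eqref{conc} shows that \eqref{test} holds. Throughout the level, therefore,
\[
\alpha\ge\alpha_*:=\min\Big\{\frac\gamma p,\frac{\sigma}{4\omega(\sigma)}\Big\}.
\]
Since $mp\ge N_2(u)$, we have $\omega(\sigma)\le\sqrt{N_2(u)}\,\psi(u)$. Hence
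\[
mp\,\alpha_*\ge\frac{u}{\psi(u)}\min\bigg\{\frac{m}{N_1(u)},\ \frac14\sqrt{\frac{mp}{N_2(u)}}\bigg\}\ge\frac{17u}{\psi(u)}.
\]
As $u/m=2^{-t}D_t$, this also gives $\alpha_*\ge2^{-t}R_0/(p\psi(R))\ge\underline\alpha$. The failed search has thus completed all its steps, with $\sum_j\alpha_j\ge17u/\psi(u)$. Lemma~\ref{failure} now implies $g(x)<5u$.
\end{proof}

\begin{theorem}\label{T2}
Consider either case of Theorem~\ref{T1}. Let $\psi$ be any growth function and $\omega$ any modulus of $A_2$ on a neighborhood of $\bar x$. There are an absolute constant $C$ and a constant $C_0$, independent of $\eps$, with the following property. For $\eps\in(0,R]$, put
\[
n(\eps):=C\bigg(\frac{R^2}{\eps^2}\,N\Big(\frac{\eps^2}{R}\Big)+\frac{C_0}{\eps}\bigg).
\]
After at most $n(\eps)$ evaluations of $A_1$, and at most $p\,n(\eps)$ evaluations of $A_2$ and of resolvents of $B$, the current iterate and all later ones satisfy $\|x^k-\bar x\|\le5\eps$.

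If $R_0\ge d$ and $\omega$ is a modulus on $\BB[\bar x;3R]$, one can take $C_0=\gamma\psi(R)$.
\end{theorem}

\begin{proof}
Choose $r\in(0,R_0]$ such that $\omega$ is a modulus on $\BB[\bar x;3r]$. By Theorem~\ref{T1} there is $t_0\ge0$ such that
\[
2^{t_0}R_0\ge\gamma\psi(R),\qquad d\le2D_t\ \ (t\ge t_0),\qquad\|x^k-\bar x\|\le r\ \ (k\ge k_{t_0}).
\]
Put $s:=\eps^2/R$ and $g_t:=g(x^{k_t})$. Note that $g_t\le r$ for $t\ge t_0$. We claim that
\begin{equation}\label{rec}
g_{t+1}\le\max\{10\eta,\ g_t/4\}\quad\text{whenever }t\ge t_0,\ \eta\ge s\text{ and }2^t\eta\ge2^{13}RN(s).
\end{equation}

This is clear if $\eta>r/2$. Otherwise $\eta':=\max\{\eta,g_t/40\}\le r/2$, and there is $i\ge0$ with $u:=2^{-i}D_t\in[\eta',2\eta')$. Then $s\le u\le r$, and the budget at level $i$ is
\[
2^{t-i}=2^tu/D_t\ge2^{13}N(s)\ge2^{13}N(u).
\]
In particular $i\le t$.

Suppose that no search fails at level $i$ in sweep $t$. The level then never exceeds $i$, so the sweep ends with $\chi\ge2^{t+12}$. Failures contribute less than $2^{t+1}$ to $\chi$. Each radius is $2^{-t}D_t$ times the corresponding budget. Hence the radii of the successful searches sum to more than $4094D_t$, and each is at least $u$. By Lemma~\ref{outer}(ii), $\rho_k^2$ increases during the sweep by more than $4094D_tu/16>255D_tu$. But by Lemma~\ref{outer}(i) the increase is at most $2dg_t\le160D_tu$, a contradiction.

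So a search does fail at level $i$. Lemma~\ref{reliable} gives $g_{t+1}<5u<10\eta'$, which proves \eqref{rec}.

Let $T\ge t_0$ be the least integer with $2^Ts\ge2^{13}RN(s)$ and $4^{T-t_0}s\ge R$. Apply \eqref{rec} with $\eta=2^{T-t}s$ for $t=t_0,\dots,T$. This gives
\[
g_{T+1}\le\max\Big\{\max_{t_0\le t\le T}10\cdot2^{T-t}4^{t-T}s,\ \ 4^{t_0-T-1}R\Big\}\le10s.
\]
By Lemma~\ref{outer}(i), $\|x^k-\bar x\|^2\le20Rs\le(5\eps)^2$ for all $k\ge k_{T+1}$. The minimality of $T$ implies
\[
2^T\le2^{14}\frac{R^2}{\eps^2}N(s)+2^{t_0+1}\frac R\eps.
\]
Proposition~\ref{cost} now proves the bound with $C_0=2^{t_0}R$.

In the last case of the statement we may take $r=R$ and $2^{t_0}\le1+2\gamma\psi(R)/R$. The resulting term $R/\eps$ is absorbed by the first term of $n(\eps)$.
\end{proof}

The proof also shows that Method~B stores only $O(\log n(\eps))$ halfspaces before it reaches this accuracy.

\subsection{Optimality of the Rate}

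Fix $\beta,R>0$, a function $\omega$ as in Definition~\ref{mod} with $\omega(0+)=0$, and a positive nondecreasing $\psi$. Let $\mathcal P$ be the class of problems \eqref{P} in which $A_1$ is $\beta$-cocoercive, $\omega$ is a modulus of $A_2$ on $\HH$, $d\le R$, and the error bound \eqref{EB} holds. In all these problems $A_2$ is uniformly continuous, as in \cite{BH}. Define $N_1,N_2$ by \eqref{N} with $\gamma=\beta$.

The hard problems live in $\ell^2$, with standard basis $e_0,e_1,\dots$. Given a real $m\ge1$, indices $0<j_1<\dots<j_K$ and numbers $b_1,\dots,b_K$, set
\[
a_l:=e_0+\sqrt m\,e_{j_l},\qquad\varphi_l(x):=b_l-\la a_l,x\ra,\qquad G(x):=\max\{0,\varphi_1(x),\dots,\varphi_K(x)\}.
\]
For $\tau>0$, define running maxima, their increments, and an operator by
\begin{gather*}
\lambda_0:=\max\{0,G(x)-\tau\},\qquad\lambda_l:=\max\{\lambda_{l-1},\varphi_l(x)\},\qquad\mu_l:=\lambda_l-\lambda_{l-1},\\
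F_\tau x:=-\sum_{l=1}^K\mu_la_l.
\end{gather*}

\begin{lemma}\label{hard}
\begin{enumerate}
\item[(i)] $-\la F_\tau x,e_0\ra=\sum_l\mu_l=\min\{G(x),\tau\}$, and $F_\tau x=0$ if $G(x)=0$.
\item[(ii)] $F_\tau$ is $\frac1{2m}$-cocoercive, and $\|F_\tau x-F_\tau x'\|\le2\sqrt m\min\{\sqrt m\|x-x'\|,\tau\}$.
\item[(iii)] If $\varphi_l(x)\le\varphi_k(x)$ for all $l>k$, then $F_\tau x$ is unchanged when $\varphi_{k+1},\dots,\varphi_K$ are omitted from the construction.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\mu_l\ge0$ and $\lambda_K=G(x)$. In (iii), the omission changes neither $G(x)$ nor $\lambda_0,\dots,\lambda_k$, and $\mu_l=0$ for $l>k$.

For (ii), let $(S\mu)_l:=\mu_1+\dots+\mu_l$, and mark the quantities at $x'$ by primes. We have $\varphi_l\le\lambda_0+(S\mu)_l$, with equality if $\mu_l>0$. Hence
\[
\la\varphi-S\mu,\mu'-\mu\ra\le\lambda_0\Big(\sum_l\mu_l'-\sum_l\mu_l\Big)\le0,
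\]
since $\lambda_0>0$ forces $\sum_l\mu_l=\tau$. Add this to the same inequality with $x$ and $x'$ exchanged, and put $\delta:=\mu-\mu'$. We get
\[
\la F_\tau x-F_\tau x',x-x'\ra=\la\varphi-\varphi',\delta\ra\ge\la S\delta,\delta\ra=\frac12\Big(\sum_l\delta_l\Big)^2+\frac12\|\delta\|^2.
\]
On the other hand, $\|F_\tau x-F_\tau x'\|^2=(\sum_l\delta_l)^2+m\|\delta\|^2$. This proves the cocoercivity, and hence the Lipschitz constant $2m$. Finally, $\mu$ and $\mu'$ are nonnegative with sums at most $\tau$, so the last expression is at most $\tau^2+2m\tau^2\le4m\tau^2$.
\end{proof}

Below, a \emph{method} chooses each evaluation point, and finally its output, as an arbitrary measurable function of a random seed and the previous answers. Only the evaluations of the specified operator are counted. All other data may be known in advance.

\begin{theorem}\label{T3}
Let $\iota\in\{1,2\}$, $\eps\in(0,R/2]$ and $s:=\eps^2/R$. Suppose that $N_*:=\inf_{0<u\le s}N_\iota(u)\ge4$. Consider any method that uses at most
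\[
\frac{R^2}{16\eps^2}N_*
\]
evaluations of $A_\iota$. There is a problem in $\mathcal P$ on which, with probability at least $9/10$, its output is at distance more than $\eps/16$ from $\bar x$. In this problem $\HH=\ell^2$, $B=\mathcal N_{\ell^2_+}$, $x^0=-\frac R2e_0$, and the other forward operator is zero.
\end{theorem}

\begin{proof}
Put $m:=N_*/4$ and $n:=\lfloor mR/(4s)\rfloor$. Then $n\ge mR/(8s)$, and we may assume that the method makes exactly $n$ evaluations. Use the construction above with
\[
K:=2n,\qquad b_l:=s\Big(1-\frac{l}{4n}\Big)\in[s/2,s].
\]
The indices $j_l$ will be chosen last.

\emph{The operator.} If $\iota=1$, set $A_1:=F_s/(2m\beta)$ and $h(u):=\min\{u,s\}/(2m\beta)$. By Lemma~\ref{hard}(ii), $A_1$ is $\beta$-cocoercive. Since $N_1\ge4m$ on $(0,s]$, we have $h\ge\psi$ there.

If $\iota=2$, set
\[
h(u):=\frac{1}{2\sqrt m}\,\omega\Big(\frac{\min\{u,s\}}{\sqrt m}\Big).
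\]
For $0<u\le s$ we have $\omega(u/\sqrt m)\ge\omega(u/\sqrt{N_2(u)})\ge2\sqrt m\,\psi(u)$, so again $h\ge\psi$ on $(0,s]$. The function $h$ is continuous, concave and nondecreasing, vanishes at $0$, and is constant on $[s,\infty)$. Let $\pi$ be the measure on $(0,s]$ for which $\pi((u,s])$ is the right derivative of $h$ at $u$. By Fubini's theorem, $h(u)=\int\min\{u,\tau\}\,d\pi(\tau)$. Define
\[
A_2x:=\int F_\tau x\,d\pi(\tau).
\]
The integral exists, since $F_\tau x$ is continuous in $\tau$, $\|F_\tau x\|\le\sqrt{1+m}\,\tau$, and $\int\tau\,d\pi=h(s)$. By Lemma~\ref{hard}(ii), $A_2$ is monotone and
\[
\|A_2x-A_2x'\|\le2\sqrt m\,h(\sqrt m\|x-x'\|)\le\omega(\|x-x'\|).
\]
In particular $A_2$ is continuous, and so it is maximal monotone.

\emph{The error bound.} In both cases, Lemma~\ref{hard}(i) gives $-\la A_\iota q,e_0\ra=h(G(q))$, and $A_\iota q=0$ if $G(q)=0$. Let $q\in\ell^2_+$, so that $G(q)\le s$. Vectors in $Bq$ have nonpositive coordinates. Hence every $v\in Mq$ satisfies $\|v\|\ge-\la v,e_0\ra\ge h(G(q))$. It follows that
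\[
Z=\{q\in\ell^2_+\mid G(q)=0\}.
\]
As $q+G(q)e_0\in Z$, we have $\dist(q,Z)\le G(q)$. Together with $h\ge\psi$ on $(0,s]$, this proves \eqref{EB}.

\emph{The nearest solution.} The point $x^*:=\sum_l(b_l/\sqrt m)e_{j_l}$ lies in $Z$. Since $\sum_lb_l\le2ns\le mR/2$, every $q\in Z$ satisfies
\[
\la x^*-x^0,q-x^*\ra=\frac R2q_0+\sum_l\frac{b_l}{m}(\sqrt m\,q_{j_l}-b_l)\ge q_0\Big(\frac R2-\frac1m\sum_lb_l\Big)\ge0.
\]
Thus $\bar x=x^*$, and $d^2\le R^2/4+Rs/2\le R^2$. The problem belongs to $\mathcal P$ for every choice of the indices.

\emph{The indices.} Put $\zeta:=s/(8n\sqrt m)$. We simulate the method, writing $q^1,\dots,q^n$ for its evaluation points and $q^{n+1}$ for its output. Suppose that $j_1,\dots,j_{k-1}$ and the first $k-1$ answers have been defined. Then $q^k$ is a random element of $\ell^2$, so its coordinates tend to zero. We can therefore choose a deterministic $j_k>j_{k-1}$, where $j_0:=0$, such that
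\[
\mathbb P\Big(\sup_{j\ge j_k}|q^k_j|>\zeta\Big)\le\frac{1}{10(n+1)}.
\]
If $k\le n$, answer with the value at $q^k$ of the operator built from $\varphi_1,\dots,\varphi_k$ only. After $j_{n+1}$, choose the remaining increasing indices arbitrarily.

With probability at least $9/10$, we have $|q^k_{j_l}|\le\zeta$ for all $k\le n+1$ and all $l\ge k$. On this event,
\[
\varphi_l(q^k)-\varphi_k(q^k)\le-\frac{s}{4n}+2\sqrt m\,\zeta=0\qquad(l>k).
\]
By Lemma~\ref{hard}(iii), each simulated answer equals $A_\iota q^k$. The simulation is then the true run on this problem, and
\[
\|q^{n+1}-\bar x\|^2\ge\sum_{l=n+1}^{2n}\Big(\frac{b_l}{\sqrt m}-\zeta\Big)^2\ge\frac{ns^2}{16m}\ge\frac{Rs}{128}>\Big(\frac{\eps}{16}\Big)^2.\qedhere
\]
\end{proof}

To compare the two theorems, put
\[
n_\iota(\eps):=\frac{R^2}{\eps^2}N_\iota\Big(\frac{\eps^2}{R}\Big),\qquad\iota=1,2.
\]
By \eqref{N} and the concavity of $\omega$, both $N_1$ and $N_2$ are nonincreasing whenever $\psi(u)/u$ is nondecreasing.

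\begin{corollary}\label{C1}
Suppose that $N_1$ and $N_2$ are nonincreasing and are at least $4$ near zero. Take $\gamma=\beta$ and $R_0=R$. For all small $\eps$, uniformly over $\mathcal P$ and with an absolute constant $C$, the following hold.
\begin{enumerate}
\item[(i)] Methods~A and~B reach accuracy $5\eps$ with at most $C(n_1(\eps)+n_2(\eps)/p)$ evaluations of $A_1$ and $C(p\,n_1(\eps)+n_2(\eps))$ evaluations of $A_2$.
\item[(ii)] A method that reaches accuracy $\eps/16$ with probability at least $1/2$ on every problem in $\mathcal P$ needs, in the worst case, more than $n_\iota(\eps)/16$ evaluations of $A_\iota$, for each $\iota=1,2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the last case of Theorem~\ref{T2}. For small $\eps$, the term $\beta\psi(R)/\eps$ and the contribution of the summand $1$ in $N$ are at most $n_1(\eps)$. Part (ii) is Theorem~\ref{T3}.
\end{proof}

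Thus, if one evaluation of $A_1$ costs as much as $p$ evaluations of $A_2$, the total cost of the forward evaluations is optimal, up to absolute factors in cost and accuracy. This needs no knowledge of $\omega$ or $\psi$. If $n_2(\eps)\ge n_1(\eps)$, the choice $p=\lceil n_2(\eps)/n_1(\eps)\rceil$ makes both counts optimal at once.

For $\omega(u)=Lu^\nu$ and $\psi(u)=\kappa u^\theta$, formula \eqref{N} gives $N_2(u)=(Lu^{\nu-\theta}/\kappa)^{2/(1+\nu)}$, and so
\begin{equation}\label{holder}
n_1(\eps)=\frac{R^{1+\theta}}{\beta\kappa\,\eps^{2\theta}},\qquad
n_2(\eps)=\bigg(\frac{LR^{1+\theta}}{\kappa\,\eps^{1+2\theta-\nu}}\bigg)^{2/(1+\nu)}.
\end{equation}

\begin{corollary}\label{C2}
Let $0<\nu\le1$ and $\theta\ge\nu$. Suppose that, on some neighborhood of $\bar x$, the operator $A_2$ is $\nu$-H\"older with constant $L$ and \eqref{EB} holds with $\psi(u)=\kappa u^\theta$. For any fixed admissible parameters, the error of Method~B after $n$ evaluations in total is
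\[
O\big(n^{-\frac{1+\nu}{2(1+2\theta-\nu)}}\big).
\]
If $\theta>\nu$, or if $\theta=\nu$ and $L\ge4\kappa$, no method has a worst-case error of smaller order over the corresponding class $\mathcal P$.
\end{corollary}

\begin{proof}
By Lemma~\ref{exist}, $\min\{\kappa u^\theta,c\}$ is a growth function for some $c>0$. Since $2(\theta-\nu)/(1+\nu)\ge\max\{0,\theta-1\}$, we have $N(s)=O(s^{-2(\theta-\nu)/(1+\nu)})$ as $s\downarrow0$. Theorem~\ref{T2} gives the rate. The lower bound follows from Theorem~\ref{T3} with $\iota=2$ and \eqref{holder}.
\end{proof}

\section{Concluding Remarks}\label{S5}

Building each cut from many half-forward steps turns the strong convergence theorem of \cite{BH} into a sharp complexity bound. Retaining one halfspace per sweep removes the uniform continuity assumption. The leading term of the bound depends only on $R$ and on the behavior of the problem near $\bar x$.

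The results have some limits. They concern a modified algorithm, and we do not decide whether Method~2 of \cite{BH} itself converges without uniform continuity. We have not tried to reduce the absolute constants, which are large. The lower bounds are worst-case statements in infinite dimension and require $N_\iota\ge4$. They count only forward evaluations, so the optimal number of resolvents of $B$ is not determined here.

\end{document}
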